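# Scenario Complexity at Fixed Accuracy and Action Set: Subexponential for Multi-Environment POMDPs, Exponential for Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-environment POMDP (MEPOMDP), an adversary moves once, by choosing the hidden initial state. In a stochastic game, it moves at every round. We show that this difference decides whether planning needs exponentially many random samples. A *scenario* fixes the randomness of all $k$ rounds, and querying it reveals the payoff of every action sequence. For payoffs in $[0,1]$, a fixed action set and a fixed additive accuracy, we prove two results. (1) In an MEPOMDP with $n$ environments, $\mathrm{poly}(n)\cdot 2^{O(k\log\log k/\log k)}$ scenarios suffice to approximate the value and to play a near-optimal robust policy, whatever the numbers of states and observations. At accuracy $1/4$, $2^{\Omega(k/\log k)}$ scenarios are necessary. (2) Turn-based stochastic games need $2^{\Theta(k)}$ scenarios at accuracy $1/4$, even with perfect information and two actions per player. With $N$ actions per player, the optimal base of the exponential is $\Theta(\log N)$.

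## 1 Introduction

Planning in a Markov decision process (MDP) with a large state space faces two sources of exponential growth: the agent's choices and the random outcomes. Scenario-based methods separate them. They draw the randomness in advance, which leaves a deterministic problem for each draw, and they combine the results. Their statistical cost is the number of scenarios drawn.

The standard method samples several outcomes at every stage, so it uses exponentially many scenarios in the horizon [10, 11]. The usual lower bound for planning hides one rewarding action sequence in a deterministic tree. It accounts for the first source of growth and says nothing about the second.

Robust planning adds an adversary. In a *multi-environment POMDP* [2], the adversary secretly selects one of $n$ initial states and then stays passive. Brice, Cano, Chatterjee, Henzinger and Muroya [1] proved that the finite-horizon problem is PSPACE-complete, as it is without an adversary. They identified the horizon as the main obstacle in practice. They also asked about the complexity of the problem when the opponent acts at every round.

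We study the horizon and the opponent together, with the number of scenarios as the measure of cost.

**Contributions.** The table gives our bounds for horizon $k$, payoffs in $[0,1]$ and accuracy $1/4$. The upper bounds hold at every fixed accuracy.

| Opponent | Actions per player | Lower bound | Upper bound |
|---|---|---|---|
| First round only | fixed, at least 2 | $2^{\Omega(k/\log k)}$ | $\mathrm{poly}(n)\,2^{O(k\log\log k/\log k)}$ |
| Every round | 2 | $2^{\Omega(k)}$ | $2^{O(k)}$ |
| Every round | large $N$ | $(c\log N)^k$ | $(C\log N)^k$ |

*Subexponential algorithm.* The first upper bound requires no convexity, mixing or observability assumption, and it competes with all history-dependent policies. To our knowledge, it is new already for one fully observable environment.

*Exponential lower bound.* The lower bound for games holds against all adaptive randomised algorithms. Noise normally makes a problem harder at the price of shrinking the gap between its positive and negative instances. We use the opponent to keep that gap constant over arbitrarily many rounds.

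**Related works.**

*Multi-environment POMDPs.* The model is due to Bovy et al. [2]. Its finite-horizon complexity is settled in [1], and that of several subclasses in [3]. These works concern explicitly given models and do not count samples.

*Planning from samples.* Sparse sampling [10] and multistage sample average approximation [11] use trees with $(k/\varepsilon)^{O(k)}$ scenarios for a fixed action set. PEGASUS [12] and DESPOT [13] reuse scenarios across policies, with guarantees that depend on the complexity of the policies compared. For optimal stopping, Chen and Goldberg [5] obtain polynomial dependence on the horizon at fixed accuracy.

*Multilevel Monte Carlo.* Multilevel methods [9] apply to Bellman equations and nested expectations [4, 14, 15]. They give polynomial dependence on $1/\varepsilon$, with finite-horizon bounds that are exponential in the depth. Our upper bound for games is a routine adaptation, included to show that the lower bound is tight.

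*Techniques.* Our weight update is of the type used by Cover [6] and by Dayan and Hinton [7]. We combine successive policies through the Shiryaev–Roberts statistic [16], and environments through Hedge [17]. Lemma 2 is a truncated second-moment argument, and its logarithm is the one familiar from noisy computation [8].

## 2 Background and problem statement

We write $[n]=\{1,\dots,n\}$. All functions are measurable.

### 2.1 Scenario games

**Definition 1 (Scenario game).** A *scenario game* consists of a horizon $k$, finite action sets $A$ and $B$, a distribution on a set $U$ of *seeds*, and a payoff $f:(B\times A\times U)^k\to[0,1]$. In each round the opponent picks $b\in B$, the agent picks $a\in A$, and an independent seed $u$ is drawn. All three are public. The value of a history $x$ is $f(x)$ if $x$ has length $k$, and otherwise
$$V(x)=\min_b\max_a \mathbb E_u\,V(x,b,a,u).$$
The value of the game is that of the empty history. When $|B|=1$ we speak of a *scenario problem*.

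A *scenario* is a sequence in $U^k$. A *query* to a scenario returns the payoffs of all action sequences under those seeds.

*Remark 1 (Other models).* Every finite-horizon MDP or turn-based stochastic game with finite action sets and bounded rewards has this form after rescaling. The seed of a round is the randomness that the simulator consumes in that round.

*Example 1.* Let the seeds be fair bits, and pay 1 if the agent predicts all of them. Every scenario admits an action sequence with payoff 1, yet the value is $2^{-k}$. Scenarios therefore cannot be optimised separately.

### 2.2 Multi-environment POMDPs

**Definition 2 (MEPOMDP [1]).** An MEPOMDP is a finite POMDP with initial states $s_1,\dots,s_n$. Its value is $v=\sup_\sigma\min_i\mathbb E^\sigma_{s_i}[\mathsf{payoff}]$, where $\sigma$ ranges over randomised observation-based policies.

We rescale the $k$-round payoff to $[0,1]$. We also assume that the initial states share one observation, which one extra round ensures.

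A prior $\beta$ on $[n]$ with full support defines a scenario problem. The seeds are uniform in $[0,1]$. Each seed selects the next observation according to its conditional distribution under $\beta$. If the actions and seeds produce the observation sequence $\omega$, set
$$f_{\beta,i}=\mathbb P_\beta(i\mid\omega)\;\mathbb E_{s_i}[\mathsf{payoff}\mid\omega],\qquad f_\beta=\sum_i f_{\beta,i}.$$
A query to the MEPOMDP names a prior and a scenario. It returns the numbers $f_{\beta,i}$ for all action sequences.

Every policy $\sigma$ of this scenario problem can be played in the MEPOMDP. After each observation, the agent draws a seed conditioned on producing it. Then
$$\mathbb E^\sigma f_{\beta,i}=\beta_i\,\mathbb E^\sigma_{s_i}[\mathsf{payoff}].\tag{1}$$

### 2.3 Problem statement

**Problem 1 (Approximate value problem).** Given query access to an instance, output its value within $\varepsilon$ with probability at least $2/3$.

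The *scenario complexity* is the least worst-case number of queries that solves this problem.

## 3 Bundles and leakage

### 3.1 Bundles

The *height* $h$ of a history is the number of remaining rounds. A *bundle* of height $h$ is a finite tree whose leaves are at depth $h$ and whose edges carry independent seeds.

A *routine* is a randomised procedure that receives a history and a bundle, where the shape of the bundle depends only on the height. It may query the scenarios obtained by extending the seeds of the history along a branch.

Several histories with the same seeds can use the same bundle at no extra cost. Their outputs become correlated, but each keeps its own distribution.

### 3.2 Leakage

For the lower bounds, the seeds are uniform in $[m]$. A *law* of horizon $h$ is a distribution over $\{0,1\}$-valued payoff tables of that horizon. We write $\mathrm{val}(Y)$ for the expected value of a game drawn from $Y$. A table of horizon 0 is one bit, read with one query.

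For a deterministic query algorithm $T$, let $\mathrm{cost}_Y(T)$ be its expected number of queries under $Y$. Let $Y(\tau)$ be the probability of the complete transcript $\tau$. Define
$$\mathrm{KL}_T(Y\|Z)=\sum_\tau Y(\tau)\ln\frac{Y(\tau)}{Z(\tau)},\qquad \mathrm H_T(Y,Z)=\sum_\tau\Big(\sqrt{Y(\tau)}-\sqrt{Z(\tau)}\Big)^2 .$$
Both are jointly convex, and $\mathrm H_T\le \mathrm{KL}_T$.

**Definition 3 (Leakage).** The *leakage* $\lambda(Y,Z)$ is the least $\lambda$ such that $\mathrm{KL}_T(Y\|Z)\le\lambda\,\mathrm{cost}_Y(T)$ for all $T$.

**Lemma 1 (App. A).** *Suppose that $\mathrm{val}(Y)=1$ and $\mathrm{val}(Z)\le1/64$. Then solving Problem 1 with $\varepsilon=1/4$ takes at least $1/(13\lambda(Y,Z))$ queries.*

## 4 Complexity

Let $|A|=N$ and $|B|\le N$. Given a matrix $(X_{b,a})$ of laws of horizon $h$, its *assembly* is the following law of horizon $h+1$. For each $(b,a,u)$, the table of the remaining game is drawn independently from $X_{b,a}$.

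Hoeffding's maximal inequality, applied to at most $N^2$ averages of $m$ terms, gives
$$\mathrm{val}(\text{assembly})\le\min_b\max_a\mathrm{val}(X_{b,a})+\eta,\qquad \eta=\sqrt{(\ln N)/m}.\tag{2}$$
We take $m=\lceil(128k)^2\ln N\rceil$, so that $k\eta\le1/128$.

A *$(Y,Z)$-row* has the entry $Y$ at a uniformly random position and $Z$ elsewhere. To *spoil* the row is to replace that entry by $Z$.

**Lemma 2 (App. B).** *Let $N\ge55$. Let $P$ be the assembly of a random matrix with independent rows, one of which is a $(Y,Z)$-row. Let $Q$ be obtained by spoiling that row. For every $T$,*
$$\mathrm{KL}_T(P\|Q)\le\lambda(Y,Z)\,\mathrm{cost}_P(T),\qquad \mathrm H_T(P,Q)\le\frac{32}{\ln N}\,\lambda(Y,Z)\,\mathrm{cost}_P(T).$$

The second bound gains a factor $\ln N$, but only in the weaker divergence. Mixing in a decoy converts it back.

**Lemma 3 (App. C).** *For laws $P,Q,Q'$, every $q\in(0,1/2]$ and every $T$,*
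$$\mathrm{KL}_T\big(P\,\|\,(1-q)Q+qQ'\big)\le6\ln(1/q)\,\mathrm H_T(P,Q)+\mathrm{KL}_T(P\|Q').$$

The obvious decoy is $Q'=P$. It has value 1, so each use can add $q$ to the value of the negative instance. With constant $q$, the gap closes after a constant number of rounds.

The opponent supplies better decoys. We maintain a ladder of pairs in which harder pairs have larger negative values, and we give the opponent one row for each of several consecutive rungs. Spoiling any one row lowers the value of the game. Spoiling a harder row therefore gives a decoy that is difficult to detect and still has a small value.

**Lemma 4 (App. D).** *Let $|A|=|B|=N\ge55$ and $\theta=(\ln N)/1100$. For every $h\le k$ and every integer $x$, there are laws $Y_{h,x},Z_{h,x}$ of horizon $h$ with*
$$\mathrm{val}(Y_{h,x})=1,\qquad \mathrm{val}(Z_{h,x})\le2^{-x}+h\eta,\qquad \lambda(Y_{h,x},Z_{h,x})\le2^x\theta^{-h}.$$

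**Theorem 1.** *For $N\ge55$ and $k\ge1$, scenario games with $N$ actions per player need at least $2^{-11}\big((\ln N)/1100\big)^k$ scenarios at accuracy $1/4$. This holds with payoffs in $\{0,1\}$ and $O(k^2\log N)$ seeds. With two actions per player, $2^{\Omega(k)}$ scenarios are needed.*

*Proof.* Apply Lemma 1 to the pair $(Y_{k,7},Z_{k,7})$. For the last claim, fix $N=2^L$ with $\theta\ge2$. Encode each round by $L$ binary moves of the opponent followed by $L$ binary moves of the agent. Let the payoff ignore all other moves, and all seeds but the last of each block. This preserves the value, and each query to the encoded game is answered by one query to the original. ∎

Without an opponent, the obvious decoy still gives the following bound.

**Theorem 2 (App. E).** *Scenario problems with two actions, and hence MEPOMDPs with one environment, need $2^{\Omega(k/\log k)}$ scenarios at accuracy $1/4$.*

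## 5 Algorithms

### 5.1 A subexponential algorithm

Consider a scenario problem with $N\ge2$ actions, and let $\varepsilon\in(0,1)$. Constants may depend on $N$ and $\varepsilon$, and $k$ is sufficiently large in terms of both. Set
$$\alpha=k^{-1/2},\quad \Lambda=\ln\frac1\alpha,\quad \zeta=k^{-2},\quad M=\Big\lceil\frac{\ln(4/\varepsilon)}{\alpha}\Big\rceil,\quad J=\Big\lceil\frac{4\alpha\,(k\ln N+M\ln(k+1))}{\varepsilon\Lambda}\Big\rceil .$$
Then $M=O(\sqrt k)$ and $MJ=O(k/\log k)$.

The algorithm has $M$ phases, each with $J$ reweighting steps. A phase raises a lower bound on the value wherever the current weights succeed with probability well above $\alpha$. Where they fail but success is possible, reweighting multiplies the weight of successful plays by a large factor. Weights cannot exceed 1, which limits how often this second case occurs.

**States.** In phase $i\in\{0,\dots,M-1\}$, a *state* $s$ is a history together with numbers $\Gamma_0,\dots,\Gamma_{i-1}$, which equal 1 at the start of a play. A *successor* of $(s,a)$ is obtained by drawing the next seed and updating these numbers by rule (4) below. We write $PW(s,a)$ for the expectation of a function $W$ at the successor. Each update ignores the numbers introduced in later phases, so this notation is consistent across phases.

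Phase $i$ starts with two objects:

- a function $W_i$ on states, with $W_0=0$;
- a *reference* routine that returns a random probability vector on $A$, the uniform vector when $i=0$.

We maintain two invariants.

- **(I1)** The *gap* $g(s,a)=W_i(s)-PW_i(s,a)$ is nonnegative.
- **(I2)** A policy $\sigma_i$ earns at least $W_i(s)$ in expectation from every state $s$.

**Tests.** At a nonterminal state, a *discard test* for $(s,a)$ fires with probability $\kappa(s,a)\approx g/(g+\alpha)$. At a terminal state, a *success test* passes with probability $c(s)$. Appendix H implements them so that
$$\alpha\kappa\le g+\alpha\zeta,\qquad(1-\kappa)(g+\alpha)\le\alpha+\zeta,\qquad|c-\min(1,f-W_i)|\le\zeta.\tag{3}$$

**Algorithm 1: Reweighting in one phase**

```
procedure Weights(s, j)
    if j = 0: draw w from the reference at s; return (w, w)
    run Score(s, j−1), obtaining w₀, w, (L_a) and L
    return (w₀, w′), where w′(a) = w(a)·L_a / L

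procedure Score(s, j)
    if s is terminal: return 1 if the success test passes, else α
    (w₀, w) ← Weights(s, j)
    for each action a:
        if the discard test for (s, a) fires: L_a ← α
        else: draw a successor s′ of (s, a); L_a ← Score(s′, j)
    return L = Σ_a w(a)·L_a
```

Distinct calls use disjoint parts of the bundle, with one exception: all iterations of the loop over $a$ reuse the same parts. In particular, $w$ is independent of $(L_a)_a$.

**End of a phase.** Let $L_j(s)\in[\alpha,1]$ denote the output of Score$(s,j)$, and put
$$X(s)=\frac1{J\Lambda}\sum_{j=0}^{J-1}\mathbb E\ln\frac{L_j(s)}{\alpha}\ \in[0,1].$$
We add a number $\Gamma=\Gamma_i$ to the state. When $a$ is played at $s$, we draw a fresh pair $(w_0,w_J)$ from Weights$(s,J)$ and update
$$\Gamma\leftarrow1+\Gamma\,\frac{w_J(a)}{w_0(a)}.\tag{4}$$
At a state of height $h$, the next function and the next reference are
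$$W_{i+1}=W_i+\alpha\Big(X-\frac{\ln\Gamma}{J\Lambda}+\zeta h-\frac3\Lambda\Big),\qquad \frac{\Gamma w_J+h\,w_0}{\Gamma+h}.\tag{5}$$
The reference uses its own fresh pair $(w_0,w_J)$.

**Lemma 5 (App. F).** *Invariants (I1) and (I2) hold for all $i\le M$.*

**Lemma 6 (App. G).** *At the initial state, $W_M\ge V-\varepsilon$.*

**Lemma 7 (App. H).** *The tests can be implemented so that (3) holds and a play of $\sigma_M$ queries at most $e^{k/\Lambda}\,k^{O(M)}\,(3+3\Lambda)^{MJ}$ scenarios.*

These lemmas give the main upper bound. The value is estimated by averaging $O(\varepsilon^{-2})$ simulated plays of $\sigma_M$, built for accuracy $\varepsilon/2$.

**Theorem 3.** *Fix the action set and $\varepsilon>0$. There is a policy that is $\varepsilon$-optimal in every scenario problem of horizon $k$ and queries $2^{O(k\log\log k/\log k)}$ scenarios per play. Problem 1 for scenario problems can be solved within the same bound.*

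### 5.2 Several environments

**Theorem 4 (App. I).** *Fix the action set and $\varepsilon>0$. For an MEPOMDP with $n$ environments and payoffs in $[0,1]$, $\mathrm{poly}(n)\,2^{O(k\log\log k/\log k)}$ queries suffice to produce, with probability at least $2/3$:*

- *an estimate within $\varepsilon$ of $v$;*
- *a policy that earns at least $v-\varepsilon$ in every environment.*

*The policy is a mixture of $O(\log(n+1))$ policies from Theorem 3.*

### 5.3 A matching algorithm for games

**Theorem 5 (App. J).** *There is an absolute constant $C$ such that, for all $N\ge2$ and $\varepsilon\in(0,1)$, Problem 1 for scenario games with at most $N$ actions per player can be solved with $(C\ln N)^k\varepsilon^{-4}$ scenarios.*

## 6 Conclusion

For a fixed action set and accuracy, subexponentially many scenarios suffice against an adversary that chooses the environment once. Against an adversary that moves at every round, exponentially many are necessary.

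**Limitations.** These are query bounds. The hard payoff tables have exponential size, so the results do not determine the complexity class asked about in [1]. A scenario has exponentially many action sequences, so running time remains exponential. The constants are large, and we make no claim about practical performance.

**Future work.** A factor $\log\log k$ separates the exponents in Theorems 2 and 3. We also leave open the dependence on $\varepsilon$ when it decreases with $k$.

## A Proof of Lemma 1

Accept when the output exceeds $2/3$. A game drawn from $Y$ has value 1, so it is accepted with probability at least $2/3$. By Markov's inequality, a game drawn from $Z$ has value above $1/3$ with probability at most $3/64$. It is therefore accepted with probability at most $1/3+3/64$.

Hence some fixing of the algorithm's coins gives a deterministic $T$ whose two transcript distributions have total variation distance at least $1/5$. Pinsker's inequality gives $\mathrm{KL}_T(Y\|Z)\ge2/25>1/13$. ∎

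## B Proof of Lemma 2

Let $\varphi(x)=x-1-\ln x\ge0$. For distributions $P,Q$ we have $\mathrm{KL}(P\|Q)=\sum P\,\varphi(Q/P)$, where a term with $P=0$ is read as $Q$.

We may assume that $\lambda=\lambda(Y,Z)$ is finite. By convexity, we may fix the tables of all other rows. Let $P_a$ be the law with $Y$ at position $a$, so that $P=\frac1N\sum_aP_a$. For a transcript $\tau$, let $r_a=P_a(\tau)/Q(\tau)$.

*First bound.* The quantity $\ln r_a$ is a sum over $u\in[m]$ of the log-likelihood ratios of the answers read in the table after $(a,u)$. Once all other tables are fixed, $T$ is a query algorithm for that table. Under $P_a$, the term of index $u$ therefore has expectation at most $\lambda$ times the expected number of queries that start with $u$. Summing over $u$ and averaging over $a$ gives
$$K:=\frac1N\sum_a\mathrm{KL}_T(P_a\|Q)\le\lambda\,\mathrm{cost}_P(T).$$
Convexity gives $\mathrm{KL}_T(P\|Q)\le K$.

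*Second bound.* Put $\tilde r_a=\min(r_a,\sqrt N)$ and $\delta_a=1-\mathbb E_Q\tilde r_a$. Let $r,\tilde r,\delta$ be the averages over $a$. For $N\ge55$ we have $\varphi(N^{-1/2})\ge\frac14\ln N$. Hence
$$\delta_a\le P_a(r_a>\sqrt N)\le\frac{4\,\mathrm{KL}_T(P_a\|Q)}{\ln N},\qquad\text{so}\qquad\delta\le\frac{4K}{\ln N}.$$

For $a\ne a'$, the product $Q\,r_ar_{a'}$ is the transcript distribution when both positions carry $Y$. Thus $\mathbb E_Q\tilde r_a\tilde r_{a'}\le1$, and
$$\mathbb E_Q(\tilde r_a-1)(\tilde r_{a'}-1)\le\delta_a+\delta_{a'}.$$
For the diagonal terms, $(\tilde r_a-1)^2\le4\sqrt N(\sqrt{r_a}-1)^2$, whose expectation is at most $4\sqrt N\,\mathrm{KL}_T(P_a\|Q)$. Together these give $\mathbb E_Q(\tilde r-1)^2\le2\delta+4K/\sqrt N$. Finally,
$$\mathrm H_T(P,Q)=\mathbb E_Q(\sqrt r-1)^2\le2\,\mathbb E_Q(r-\tilde r)+2\,\mathbb E_Q(\tilde r-1)^2\le6\delta+\frac{8K}{\sqrt N}\le\frac{32K}{\ln N}.\qquad∎$$

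## C Proof of Lemma 3

We compare the two sides transcript by transcript, using the expression with $\varphi$. If $P(\tau)=0$, the inequality follows from $(1-q)Q+qQ'\le Q+Q'$. Otherwise let $x=Q(\tau)/P(\tau)$ and $y=Q'(\tau)/P(\tau)$. We must show
$$\varphi\big((1-q)x+qy\big)\le6\ln(1/q)\,(1-\sqrt x)^2+\varphi(y).$$

Suppose $x\ge1/4$. By convexity, the left side is at most $\varphi(x)+\varphi(y)$. With $z=\sqrt x\ge1/2$, we have $\varphi(x)=(z-1)^2+2\varphi(z)\le3(z-1)^2$. This suffices because $3\le6\ln2$.

Suppose $x<1/4$. The left side is at most
$$\tfrac14+y-1-\ln(qy)=\varphi(y)+\tfrac14+\ln(1/q).$$
This suffices because $(1-\sqrt x)^2\ge1/4$ and $\ln(1/q)\ge1/2$. ∎

## D Proof of Lemma 4

For $x\le0$, let both laws give payoff 1 everywhere. For $h=0$ and $x\ge1$, let $Y_{0,x}$ be the bit 1, and let $Z_{0,x}$ be a bit of mean $2^{-x}$. The leakage is $x\ln2\le2^x$.

For the step from $h$ to $h+1$, number the opponent's actions $b=0,\dots,N-1$. Let $Y_{h+1,x}$ be the assembly with independent rows in which row $b$ is a $(Y_{h,x+1-b},Z_{h,x+1-b})$-row. Every row contains a law of value 1, so $\mathrm{val}(Y_{h+1,x})=1$.

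Let $Q_b$ be obtained by spoiling row $b$. Define
$$S_{N-1}=Q_{N-1},\qquad S_b=\tfrac34Q_b+\tfrac14S_{b+1},\qquad Z_{h+1,x}=S_0 .$$

*Value.* By (2), $\mathrm{val}(Q_b)\le2^{b-x-1}+(h+1)\eta$. The weight of $Q_b$ in $S_0$ is at most $4^{-b}$, and the weights sum to 1. Hence
$$\mathrm{val}(Z_{h+1,x})\le2^{-x-1}\sum_b2^{-b}+(h+1)\eta\le2^{-x}+(h+1)\eta .$$

*Leakage.* Apply Lemma 3 with $q=1/4$ to $S_0,\dots,S_{N-2}$ in turn. Use the second bound of Lemma 2 for $Q_0,\dots,Q_{N-2}$, and the first bound for $Q_{N-1}$. The leakage of the new pair is at most
$$\Big(\frac{192\ln4}{\ln N}\sum_{b\ge0}2^{x+1-b}+2^{x+2-N}\Big)\theta^{-h}\le\frac{1100}{\ln N}\,2^x\theta^{-h}=2^x\theta^{-(h+1)}.\qquad∎$$

## E Proof of Theorem 2

Let $q=1/(256k)$. Choose $N=2^L$ with $L=O(\log k)$ and $\ln N\ge384\ln(1/q)$, and let $|B|=1$.

Let $Y_0$ be the bit 1, and let $Z_0$ be a bit of mean $q$. Let $Y_{h+1}$ be the assembly of one $(Y_h,Z_h)$-row, and let $Q$ be its spoiled version. Set $Z_{h+1}=(1-q)Q+qY_{h+1}$.

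By Lemmas 2 and 3, $\lambda(Y_h,Z_h)\le2^{-h}\ln(1/q)$. By (2), $\mathrm{val}(Z_h)\le(h+1)q+h\eta\le1/64$ for $h\le k$. Take $h=\lfloor k/L\rfloor$, encode each action by $L$ binary moves as in Theorem 1, and apply Lemma 1. The resulting problems are finite MDPs whose states are the histories. ∎

## F Proof of Lemma 5

Both invariants hold for $W_0=0$ and any policy $\sigma_0$. Assume them for $i$.

*(I1).* The ratio $R=w_J(a)/w_0(a)$ is a product of $J$ factors. The $j$-th factor is distributed as $L_a/L$ in Score$(s,j)$. A discarded action has $\ln(L_a/\alpha)=0$, and the discard test is independent of the successor and its score. Therefore
$$\frac{\mathbb E\ln R}{J\Lambda}=(1-\kappa(s,a))\,PX(s,a)-X(s).$$
By (4), the expected increase of $\ln\Gamma$ is at least $\mathbb E\ln R$. So the gap of $W_{i+1}$ is at least
$$g+\alpha\big(X-PX+(1-\kappa)PX-X+\zeta\big)\ \ge\ g-\alpha\kappa+\alpha\zeta\ \ge\ 0,$$
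using $PX\le1$ and (3).

*(I2).* For $j<J$, define the $j$-th *explorer* as follows. At $s$, it draws an action $a$ from the second vector returned by Weights$(s,j)$, and runs the discard test for $(s,a)$. If the test fires, it hands the rest of the play to $\sigma_i$, starting at $s$. Otherwise it plays $a$ and continues.

Let $\pi(a)$ be the probability that it draws $a$. Let $e(s)$ be its expected payoff minus $W_i(s)$, and let $p_j(s)=\mathbb EL_j(s)-\alpha$. Independence of $w$ and $(L_a)_a$, together with (I2), gives
$$p_j(s)=\sum_a\pi(a)(1-\kappa)\,Pp_j(s,a),\qquad e(s)\ge\sum_a\pi(a)(1-\kappa)\big(Pe(s,a)-g(s,a)\big).$$

We claim that $e\ge p_j-\alpha-(h+1)\zeta$ at height $h$. At terminal states, $e=f-W_i\ge c-\zeta\ge p_j-\zeta$. At height $h\ge1$, the induction hypothesis and (3) give
$$(1-\kappa)(Pe-g)\ge(1-\kappa)Pp_j-(1-\kappa)(g+\alpha)-h\zeta\ge(1-\kappa)Pp_j-\alpha-(h+1)\zeta .$$
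This proves the claim. In particular, $e\ge p_j-2\alpha$.

Let $\bar p$ be the average of the $p_j$. Since $\ln z\le z-1$, we have $\alpha X\le\bar p/\Lambda$. Let $\sigma_{i+1}$ run a uniformly chosen explorer with probability $1/\Lambda$, and $\sigma_i$ otherwise. It earns at least
$$W_i+\frac{\bar p-2\alpha}{\Lambda}\ \ge\ W_i+\alpha X-\frac{2\alpha}{\Lambda}\ \ge\ W_{i+1},$$
because $\Gamma\ge1$ and $\zeta h\le1/\Lambda$. ∎

## G Proof of Lemma 6

Let $\mathbb E^*$ denote expectation over a play of an optimal policy that depends only on the history. The numbers $\Gamma_i$ are updated along the play.

*Total movement of the weights.* Let $\Phi_i(s,a)$ be the expected logarithm of the weight that the $i$-th reference gives to $a$. With $R=w_J(a)/w_0(a)$, the next reference gives $a$ the weight $w_0(a)\,(\Gamma_iR+h)/(\Gamma_i+h)$.

By (4), $\Gamma_iR+h$ is distributed as the updated $\Gamma_i$ plus the new height $h-1$. So, with $\Psi_i=\ln(\Gamma_i+h)$,
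$$\Phi_{i+1}(s,a)-\Phi_i(s,a)=P\Psi_i(s,a)-\Psi_i(s).$$
Sum this identity along the play and over $i<M$. Since $\Phi_0=-\ln N$ and $\Phi_M\le0$, the terminal values of the $\Gamma_i$ satisfy
$$\sum_{i<M}\mathbb E^*\ln\Gamma_i\le k\ln N+M\ln(k+1).\tag{6}$$

*Terminal deficit.* At a terminal state let $D_i=f-W_i$, so that $D_0\le1$. There $X=c$, and (3) and (5) give
$$D_{i+1}\le D_i-\alpha\min(1,D_i)+\frac{4\alpha}\Lambda+\frac{\alpha\ln\Gamma_i}{J\Lambda}.$$
The map $d\mapsto d-\alpha\min(1,d)$ is increasing and 1-Lipschitz, and it equals $(1-\alpha)d$ on $[0,1]$. By induction,
$$D_M\le(1-\alpha)^M+\frac{4M\alpha}\Lambda+\frac{\alpha}{J\Lambda}\sum_{i<M}\ln\Gamma_i .$$
The first term is at most $\varepsilon/4$. The second is at most $\varepsilon/2$ for large $k$. By (6) and the choice of $J$, the third has expectation at most $\varepsilon/4$. Hence $\mathbb E^*D_M\le\varepsilon$.

By (I1), $W_M$ is a supermartingale along the play. Its initial value is therefore at least $\mathbb E^*[f-D_M]\ge V-\varepsilon$. ∎

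## H Proof of Lemma 7

*The tests.* Since $R\le\alpha^{-J}$, every reachable state has $0\le\ln\Gamma_i\le2kJ\Lambda$. Thus $W_i$ and its gaps are $O(k)$.

By (5), one call of Score for each earlier phase and each $j<J$ gives an unbiased estimate of $W_i(s)$, bounded by $O(k)$. Doing the same at one successor and subtracting gives such an estimate of $g(s,a)$.

Let $\hat g$ be the positive part of the average of $k^{O(1)}$ independent estimates. The discard test fires with probability $\hat g/(\hat g+\alpha)$. This expression is $(1/\alpha)$-Lipschitz in $\hat g$, and $g\ge0$ by (I1). A large enough polynomial therefore ensures
$$\Big|\kappa-\frac g{g+\alpha}\Big|\le\frac{\zeta}{1+g},$$
which implies the first two conditions of (3). The success test is built in the same way, by clipping an estimate of $f-W_i$ to $[0,1]$.

The tests of phase $i$ need only the invariants for $W_i$. This construction and Lemma 5 thus proceed by one joint induction.

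*Counting scenarios.* Let $E(h)=(1+1/\Lambda)^h$, so that $\sum_{h'\le h}E(h')\le(1+\Lambda)E(h)$. Say that a routine has *size* $t$ if its bundle has at most $t\,E(h)$ leaves at each height $h$.

Let $F_i\ge1$ bound the sizes of the reference, the tests and the update of $(\Gamma_0,\dots,\Gamma_{i-1})$ in phase $i$. Let $t_j$ bound the size of Score$(\cdot,j)$, and put $t_{-1}=F_i$.

All actions share their samples. So the bundle of Score$(\cdot,j)$ at height $h$ consists of:

- one bundle for Weights$(\cdot,j)$, of size $t_{j-1}$;
- one bundle for the discard tests and one for the updates, each of size $F_i$;
- one seed, followed by one bundle for Score$(\cdot,j)$ at height $h-1$.

At height 0 there is a single scenario. Summing over heights, we may take $t_j=3(1+\Lambda)\,t_{j-1}$.

Each basic routine of phase $i+1$ makes $k^{O(1)}$ calls to routines of phases up to $i$. Hence $F_{i+1}\le k^{O(1)}(3+3\Lambda)^JF_i$, with $F_0=1$. A play of $\sigma_M$ has $k$ steps and at most $M$ handovers, so it also makes $k^{O(1)}$ calls. The bound follows from $E(k)\le e^{k/\Lambda}$. ∎

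## I Proof of Theorem 4

Let $\delta=\varepsilon/5$. We use the guarantee of Hedge [17]. For $T=O(\delta^{-2}\log(n+1))$ and any adaptively chosen vectors $\hat x_t\in[0,1]^n$, it picks distributions $p_t$ on $[n]$, each before seeing $\hat x_t$, such that
$$\frac1T\sum_tp_t\cdot\hat x_t\le\hat v+\delta,\qquad\text{where}\quad\hat v=\min_i\frac1T\sum_t\hat x_{t,i}.$$

At step $t$, let $\beta_t$ have coordinates $(1-\delta)p_{t,i}+\delta/n$. Let $\sigma^t$ be the policy of Theorem 3 for $f_{\beta_t}$ and accuracy $\delta$. Let $x_t$ be its vector of expected payoffs in the $n$ environments. The value of $f_{\beta_t}$ is at least $v$, so $\beta_t\cdot x_t\ge v-\delta$ and $p_t\cdot x_t\ge v-2\delta$.

By (1), a simulated play gives an unbiased estimate $f_{\beta_t,i}/\beta_{t,i}\in[0,n/\delta]$ of $x_{t,i}$. Let $\hat x_t$ be the average of $\mathrm{poly}(n)$ such estimates, clipped to $[0,1]^n$. With probability at least $2/3$, all coordinates at all steps are accurate within $\delta$.

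In that event, $\hat v\ge v-4\delta$. The uniform mixture of the $\sigma^t$ earns at least $\hat v-\delta\ge v-\varepsilon$ in every environment. This also shows that $\hat v\le v+\delta$. ∎

## J Proof of Theorem 5

Let $t=O(\log N)$ be odd, with $t\ge3$ and $2^t\ge N^2$. By induction on the height $h$, we build routines $\mathrm{Est}_j$ for $j\ge0$. Their outputs lie in $[0,1]$, they estimate $V$ with $L^2$ error at most $35^h2^{-j}$, and they use at most $(4t)^h16^j$ scenarios. At height 0 they return the payoff.

At height $h\ge1$, put $\rho=35^{h-1}$ and $\mathrm{Est}_{-1}=0$. Fix a pair $(b,a)$. For each $i\le j$, average $8^{j-i}$ independent copies of $\mathrm{Est}_i-\mathrm{Est}_{i-1}$, each evaluated after a fresh seed. Sum these averages over $i$.

This estimates $\mathbb E_uV(x,b,a,u)$ with bias at most $\rho2^{-j}$. Its variance is at most $\sum_{i\le j}9\rho^24^{-i}8^{i-j}\le18\rho^24^{-j}$. Its $L^2$ error is therefore at most $d=5\rho2^{-j}$.

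Take the median of $t$ independent copies, with all pairs $(b,a)$ sharing one bundle. For $y\ge4$, Chebyshev's inequality and a union bound show that some pair has error above $yd$ with probability at most $N^22^ty^{-t}\le(4/y)^3$. The largest error thus has second moment at most $48d^2$.

Return the min-max of the medians, clipped to $[0,1]$. Its $L^2$ error is at most $7d=35^h2^{-j}$. The number of scenarios is at most
$$t\sum_{i\le j}8^{j-i}\cdot2\,(4t)^{h-1}16^i\le(4t)^h16^j .$$
Choose the least $j$ with $35^k2^{-j}\le\varepsilon/2$ and apply Chebyshev's inequality. ∎
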